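# A Complete Complexity Measure for Bandits with Non-additive Regrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $d$-armed bandits in which the learner pays a loss that depends on its terminal allocation of $T$ samples, as in multi-group mean estimation and optimal design. Under a standard regularity condition on single arms, we determine the minimax regret exponent for every quasi-convex loss and every parameter set. The answer is a deterministic quantity, the *Sunk Cost Complexity* (SCC), which weighs the cost of committing to an allocation against the cost of sampling further. It is defined in levels, and level $dq$ gives the exponent within a factor $1-1/q$. For every monotone norm of the estimator variances, and for every two-armed problem, the first level is already tight up to a logarithmic factor in the budget. In general no fixed level suffices: we give a three-armed convex problem that is polynomially harder than all its subproblems of bounded size. Even so, every semi-algebraic problem has minimax regret $T^{-\alpha+o(1)}$ with $\alpha$ rational or infinite, and every positive rational occurs. The proofs use convexity to account for past samples one arm at a time, and a decomposition of parameter sets over a valued field.

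**Keywords:** Active learning, multi-armed bandits, non-additive regrets, minimax rates, semi-algebraic geometry.

## 1. Introduction

In many sequential experiments the learner is judged by how its budget ends up divided among the arms. A survey should estimate every group mean with comparable precision, and a trial should end near an optimal design. The best division depends on parameters that are learned only by spending the budget, and a sample cannot be taken back. Aznag, Cummings and Elmachtoub (2026) proposed a complexity measure for one such objective, the max-risk, and asked for the geometries and performance limits of other non-additive objectives. We answer this question, at the level of rates, for all quasi-convex objectives.

**Model.** There are $d\ge2$ arms with distributions in a known class $\mathcal H$. Each $D\in\mathcal H$ has a parameter $\vartheta(D)$ in a metric space $(\mathcal P,\mathrm{dist})$ of diameter at most one. Fix any nonempty $\Theta\subseteq\mathcal P^d$. An *instance* is a tuple $\mathbf D\in\mathcal H^d$ whose parameter $\theta=(\vartheta(D_k))_k$ lies in $\Theta$.

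Each $\theta\in\Theta$ has a loss $L_\theta:\Delta_d\to[0,1]$ on the simplex. We assume that its sublevel sets are closed and convex, and assume nothing about its dependence on $\theta$.

A *policy* samples arms adaptively and may randomize. Having taken $n_k$ samples from each arm $k$, it fixes a terminal allocation $\bar\lambda\in\Delta_d$ with $T\bar\lambda_k\ge n_k$ for all $k$, and spends the remaining budget accordingly. The minimax regret is
$$\mathcal V_T:=\inf_\pi\sup_{\mathbf D}\ \mathbb E\big[L_\theta(\bar\lambda)\big].$$

In multi-group mean estimation, $\theta=\sigma\neq0$ is the vector of standard deviations and
$$L_\sigma(\lambda)=\min\Big\{1,\ \frac{F_\sigma(\lambda)}{\min_{\Delta_d}F_\sigma}-1\Big\},\qquad F_\sigma(\lambda)=\big\|(\sigma_k^2/\lambda_k)_k\big\|,\tag{1.1}$$
for a monotone norm, with $0/0=0$. The max-risk is the case of the $\ell_\infty$ norm.

**Assumption 1.1 (Regular arms).** There is $\kappa\ge1$ such that:

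1. some selector $u\mapsto D(u)\in\mathcal H$ has $\vartheta(D(u))=u$ and $H^2(D(u),D(u'))\le\kappa\,\mathrm{dist}(u,u')^2$ on $\mathcal P$;
2. for all $n\ge1$ and $\delta\le1/2$, some countably valued estimator from $n$ samples has $n\,\mathrm{dist}(\hat\vartheta,\vartheta(D))^2\le\kappa\log(n/\delta)$ with probability at least $1-\delta$, for every $D\in\mathcal H$.

This holds for every class with polynomial Hellinger covering numbers, with $\vartheta(D)=D$ and $\mathrm{dist}=H/\sqrt2$ (Le Cam 1973, Birgé 1983). It also holds for all distributions on $[0,1]$ with $\sigma\le1/4$, with $\vartheta=\sigma$. In that case the selector puts mass $2\sigma^2$ on each endpoint and the rest on $1/2$, and the sample standard deviation has the required accuracy (Maurer and Pontil 2009).

**Remark 1.1 (Rounding and truncation).** Policies that must output integer counts are a special case, so our lower bounds cover them. Conversely, one can run a policy with budget $T-d$ and give arm $k$ at least $\lfloor(T-d)\bar\lambda_k\rfloor+1$ samples. This costs $O(d/T)$ for Lipschitz losses and for (1.1). It also bounds the untruncated version of (1.1) by $T$, so our high-probability guarantees carry over to that loss.

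**Notion of sharpness.** The *regret exponent* is
$$\alpha:=\liminf_{T\to\infty}\frac{\log(1/\mathcal V_T)}{\log T}\in[0,\infty].$$
We call a complexity measure complete if it determines $\alpha$ for every problem above. Our bounds hold at every finite $T$, but they are not sharp in $d$.

### 1.1 Our Contributions

1. *A complete measure.* We bound $\mathcal V_T$ above and below by the Sunk Cost Complexity and recover $\alpha$ exactly (Theorem 2.1 and Corollary 2.1). Unboundedly many levels are needed, because bounded families of instances cannot always certify the exponent (Proposition 2.1).
2. *A closed form.* For all losses (1.1) and all two-armed problems, the first level gives the minimax regret up to a logarithmic factor in the budget (Theorem 3.1).
3. *A classification of rates.* If the parameter set and the loss are described by polynomial inequalities, the exponent exists as a limit and is rational or infinite. All positive rationals occur (Theorem 3.2).

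### 1.2 Related Work

Multi-group mean estimation was studied by Antos et al. (2008), Carpentier et al. (2011), Aznag et al. (2025) and Wei et al. (2025), for the max-risk or for $p$-norms. Our starting point is Aznag et al. (2026). We take from that paper the use of selectors and the *ambiguity cost* of two instances, which we extend to sets of instances and to partly spent budgets. Our proofs do not use its results.

The closest general model is that of Berthet and Perchet (2017); see also Agrawal and Devanur (2014). Berthet and Perchet assume that pulling an arm reveals a noisy version of the corresponding partial derivative. Up to logarithms, they obtain the rate $T^{-1/2}$ for smooth losses and $T^{-1}$ for strongly convex ones with interior minima. Their lower bounds are worst-case over these function classes, and they show by example that other feedback can be slower. We determine the exponent of each individual problem.

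The Decision-Estimation Coefficient (Foster et al. 2021) is a general measure for cumulative regret. Foster et al. (2023) treat hidden rewards with a freely chosen final decision, and find gaps between their upper and lower bounds. In our model the final decision must contain the samples that were used to choose it. Finite partial monitoring games have four possible rates (Bartók et al. 2014), and infinite games have a continuum (Lattimore 2022). Both results concern additive regret. We know of no earlier characterization or classification for general non-additive losses.

Using a field of power series to study an asymptotic value goes back to Bewley and Kohlberg (1976). Our Lemma A.6 is in the spirit of the stratifications of Halupczok (2014), but it must handle boxes of all shapes at once. Its one-variable step adapts the domain and image preparation of Cluckers et al. (2022).

### 1.3 Paper Structure and Notation

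**Paper structure.** Section 2 defines the measure and states the main theorem. Section 3 gives the closed form and the classification. Section 4 outlines the proofs, which appear in full in the appendices.

**Notation.** We write $[d]=\{1,\dots,d\}$, $\mathbf 1$ for the all-ones vector and $e_k$ for the basis vectors. Inequalities, infima, suprema, $\vee$ and $\wedge$ of vectors are coordinatewise. The positive and negative parts of $a$ are $a_+$ and $a_-$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

## 2. Sunk Cost Complexity and Main Theorem

Fix a resolution $\rho>0$. For $\theta\in\Theta$ and budget shares $x\in[0,\infty)^d$, let
$$B_\rho(\theta,x):=\{\theta'\in\Theta:\ x_k\,\mathrm{dist}(\theta_k,\theta'_k)^2\le\rho\ \text{ for all }k\}.$$
When $\rho\approx1/T$, these are the parameters that $Tx_k$ samples of each arm $k$ cannot distinguish from $\theta$. The ambiguity cost of a nonempty $B\subseteq\Theta$, after a share $m\ge0$ has been spent on arm $k$, is
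$$A(B;k,m):=\min_{\lambda\in\Delta_d:\ \lambda_k\ge m}\ \sup_{\theta\in B}L_\theta(\lambda).$$
For $m\le1$ the minimum is attained, by lower semicontinuity. For $m>1$ it is $+\infty$. We write $A(B)$ when $m=0$.

**Definition 2.1 (Sunk Cost Complexity).** Let $S_0(\theta,k,m):=A(\{\theta\};k,m)$ and
$$S_{j+1}(\theta,k,m):=\sup_{x\ge0}\ \min\Big\{\underbrace{A\big(B_\rho(\theta,x);k,m\big)}_{\text{cost of committing}},\ \underbrace{\min_{l\in[d]}\ \sup_{\theta'\in B_\rho(\theta,x)}S_j(\theta',l,x_l)}_{\text{cost of continuing}}\Big\}.\tag{2.1}$$
The level-$r$ Sunk Cost Complexity is $\mathrm{SCC}_r(\rho):=\sup_{\theta\in\Theta}S_r(\theta,1,0)$.

A learner that stays within the shares $x$ must choose one allocation for all of $B_\rho(\theta,x)$. To learn more, it must first spend $x_l$ on some arm $l$, whichever of these parameters is true. The recursion charges the cheaper option.

Taking $x=2\cdot\mathbf 1$ gives $S_1\ge S_0$, and induction gives $S_{j+1}\ge S_j$. Thus $\mathrm{SCC}_r(\rho)\in[0,1]$ is nondecreasing in $r$. It is also nondecreasing in $\rho$.

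**Remark 2.1 (Example).** For the max-risk, let $\lambda^\star_k(\sigma)=\sigma_k^2/\|\sigma\|_2^2$. Before truncation,
$$A(B)=\sum_k\sup_{\sigma\in B}\lambda_k^\star(\sigma)-1.$$
For two instances this is half the $\ell_1$ distance, as found by Aznag et al. (2026). If $\Theta=[1,2]^d$, every optimal share is at least $1/(4d)$. At level one, continuing is therefore free when some $x_l\le1/(4d)$, and otherwise committing costs $O(\sqrt{d\rho})$. With the choice $x=2\cdot\mathbf 1$ for a lower bound, this gives $\mathrm{SCC}_1(\rho)\asymp\sqrt\rho$ for fixed $d$.

### 2.1 Main Result

Throughout, $\delta\in(0,1/2]$, $\ b:=\kappa\log(dT^2/\delta)$ and $c_r:=\frac12(2d+1)^{-r}$.

**Theorem 2.1 (Minimax characterization).** *Under Assumption 1.1, for all integers $T,r,q\ge1$,*
$$c_r\,\mathrm{SCC}_r\Big(\frac{c_r^2}{d\kappa T}\Big)\ \le\ \mathcal V_T\ \le\ \mathrm{SCC}_{dq}\Big(\frac{10\,d\,b\,T^{1/q}}{T}\Big)+\delta.$$

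With $q=\lceil\sqrt{\log T}\rceil$ and $r=dq$, both sides use the same function. For fixed $d$ and polynomially small $\delta$, the factors separating them are $e^{O(\sqrt{\log T})}$.

**Corollary 2.1 (The exponent).** *Let $\alpha_r:=\liminf_{\rho\downarrow0}\log\mathrm{SCC}_r(\rho)/\log\rho$. For every $q\ge2$,*
$$(1-1/q)\,\alpha_{dq}\le\alpha\le\alpha_{dq}.$$
*In particular $\alpha_r\downarrow\alpha$. The same holds with both lower limits replaced by upper limits.*

This follows by taking $\delta=T^{-\log T}$ and using monotonicity in $\rho$.

**Allocation rule.** The upper bound is attained as follows. Set $\Lambda=2T^{1/q}$, $\rho=5\Lambda db/T$ and $\epsilon=\mathrm{SCC}_{dq}(\rho)$. Let $\hat\vartheta_{k,n}$ be the estimator from the first $n$ samples of arm $k$, with failure probability $\delta/(dT)$. Start from $m=0\in\mathbb R^d$ and $j=dq$.

1. Sample until $n_k=\lfloor Tm_k/d\rfloor$ for all $k$. Put $x_k=\Lambda\max\{m_k,1/T\}$ and
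$$\mathcal C=\{\theta\in\Theta:\ n\,\mathrm{dist}(\theta_k,\hat\vartheta_{k,n})^2\le b\ \text{ for all }k\text{ and }1\le n\le n_k\}.$$
If $\mathcal C$ is empty, output any feasible allocation.
2. If some arm $l$ has $S_{j-1}(\theta,l,x_l)\le\epsilon$ for all $\theta\in\mathcal C$, set $m_l\leftarrow x_l$ and $j\leftarrow j-1$, and return to step 1.
3. Otherwise, output a minimizer of $\sup_{\theta\in\mathcal C}L_\theta(\lambda)$ subject to $T\lambda\ge n$.

### 2.2 Discussions

**Pessimism and batches.** The rule samples an arm only when every plausible parameter can afford it, and it uses at most $dq$ batches. Hence finitely many batches always come arbitrarily close to the optimal exponent.

**Why levels are needed.** The level-$r$ lower bound uses at most $(2d+1)^r$ instances (Lemma A.1). One might hope that a number depending only on $d$ always suffices. It does not.

**Proposition 2.1 (No bounded witness).** *Take three unit-variance Gaussian arms with mean vector in*
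$$\Theta=\{(u,0,0):|u|\le\tfrac12\}\cup\{(0,0,w):0\le w\le\tfrac12\},$$
*and the convex loss*
$$L_\theta(\lambda)=(\theta_3-\lambda_1)_++(\theta_1)_+^2(\lambda_1-\lambda_2)_++(\theta_1)_-^2\lambda_2.$$
*Then $\mathcal V_T=T^{-1+o(1)}$. Every subset of $M$ parameters, even one chosen depending on $T$, has minimax regret $O\big((\log T/T)^{1+1/(2M)}\big)$. Consequently $\alpha_r>\alpha$ for every $r$.*

## 3. SCC for Structured Problems

### 3.1 A Closed Form

The first level is
$$\mathrm{SCC}_1(\rho)=\sup_{\theta,x}\min\Big\{\min_\lambda\sup_{\theta'\in B_\rho(\theta,x)}L_{\theta'}(\lambda),\ \ \min_l\sup_{\theta'\in B_\rho(\theta,x)}\ \min_{\lambda:\lambda_l\ge x_l}L_{\theta'}(\lambda)\Big\}.$$
It suffices when a good common allocation can absorb any share that each parameter can afford separately.

**Definition 3.1 (Repairable loss).** For $K\ge1$, the loss is *$K$-repairable* if, for all nonempty $B\subseteq\Theta$, $k\in[d]$ and $m\in[0,1]$,
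$$A(B;k,m/K)\le K\max\Big\{A(B),\ \sup_{\theta\in B}S_0(\theta,k,m)\Big\}.$$

**Lemma 3.1.** *Every loss (1.1) is $4$-repairable. Every two-armed loss is $1$-repairable. Every loss that is linear in $\lambda$ is $2$-repairable.*

**Theorem 3.1 (Closed form).** *Under Assumption 1.1, every $K$-repairable loss satisfies*
$$c_1\,\mathrm{SCC}_1\Big(\frac{c_1^2}{d\kappa T}\Big)\le\mathcal V_T\le K\,\mathrm{SCC}_1\Big(\frac{10Kdb}{T}\Big)+\delta.$$

For multi-group mean estimation, the norm and $\Theta$ are both arbitrary. The variances may be linked across groups, and some may vanish. The linear case shows that the phenomenon in Proposition 2.1 cannot occur for additive regret.

### 3.2 Classification of Rates

Call a problem *semi-algebraic* if $\mathcal P\subset\mathbb R^p$ has the Euclidean metric, and both $\Theta$ and the graph of $(\theta,\lambda)\mapsto L_\theta(\lambda)$ are finite Boolean combinations of polynomial inequalities. Such losses are closed under maxima, ratios, and optimization over auxiliary variables. They include (1.1) for $\ell_s$ norms with $s$ rational or infinite, and the normalized A-, D- and E-optimal design criteria.

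**Theorem 3.2 (Rational exponents).** *For every semi-algebraic problem satisfying Assumption 1.1,*
$$\lim_{T\to\infty}\frac{\log(1/\mathcal V_T)}{\log T}$$
*exists and is rational or $+\infty$. Every positive rational occurs with two Gaussian arms.*

Each $\alpha_r$ is rational or infinite by quantifier elimination. This alone does not give the theorem, since the semi-algebraic problem in Proposition 2.1 has $\alpha_r\ne\alpha$ for all $r$.

## 4. Proof Outline

**Overview.** The first difficulty is that past samples constrain the terminal allocation in all coordinates at once. The second is that $\alpha$ is a limit over infinitely many levels.

**(i) One arm at a time.** If each arm's share is affordable separately, averaging $d$ allocations shows that a $1/d$ fraction of all the shares is affordable jointly. This gives the upper bound. For the lower bound, a policy either stays within the shares $x$ or first exceeds them on some arm. Helly's theorem handles the first case with $d$ instances, and induction handles the second.

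**(ii) Finitely many unknowns.** Over a field with infinitesimals, confidence boxes of equal shape are equal or disjoint. The limit of the recursion then becomes the largest solution of a system of inequalities, whose unknown is a function on the parameter space. We split a semi-algebraic set into finitely many *sheets*. In a box that avoids a set of lower dimension, all points of a sheet behave alike. Each sheet therefore contributes a single unknown vector, and induction on dimension gives a finite formula.

## 5. Conclusions

The Sunk Cost Complexity determines the minimax exponent of every quasi-convex allocation problem with regular arms, and finite semi-algebraic exponents are rational. Three questions remain. We do not know whether the factor $T^{o(1)}$ in Theorem 3.2 is always polylogarithmic. We do not obtain the sharp dependence on $d$. Finally, both halves of Theorem 2.1 use quasi-convexity, and we do not know whether rationality survives without it.

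## Appendix A. Proof Overview of Theorems 2.1 and 3.2

The lemmas stated here are proved in Appendix B.

### A.1 The two bounds: proof of Theorem 2.1

Write $\mathbb P_\theta$ for the law of the experiment on the instance $(D(\theta_k))_k$ given by the selector.

**Lemma A.1 (Good policies avoid sunk costs).** *Let $c,\epsilon>0$ and $\rho=c^2/(d\kappa T)$, and suppose $S_j(\theta,k,m)>\epsilon$. There is a set of at most $(2d+1)^j$ parameters such that every policy with regret at most $R$ on them satisfies*
$$\mathbb P_\theta(\bar\lambda_k\ge m)+c\le(2d+1)^j(R/\epsilon+c).$$

**Lemma A.2 (Guarantee of the allocation rule).** *The rule of Section 2.1 is well defined and has loss at most $\epsilon$ with probability at least $1-\delta$.*

Apply Lemma A.1 with $j=r$, $m=0$, $c=c_r$ and any positive $\epsilon<\mathrm{SCC}_r(\rho)$. It gives $1\le R/(2c_r\epsilon)+1/2$, that is, $R\ge c_r\epsilon$. This proves the lower bound. Lemma A.2 and $L\le1$ prove the upper bound. ∎

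### A.2 Passing to a valued field

From now on the problem is semi-algebraic, and $N=dp$. Let $\mathbb K$ be the field of Hahn series $\sum_s a_s\xi^s$, with real coefficients and well-ordered sets of real exponents. It is real closed, and $\xi$ is a positive infinitesimal. Let $v(a)$ be the least exponent of $a$, with $v(0)=\infty$, and let $\mathrm{ac}(a)$ be its coefficient. If $v(a)<v(a')$, then $|a|>|a'|$.

By the Tarski–Seidenberg theorem, $\Theta$, $L$, $S_j$ and $\mathrm{SCC}_r$ are semi-algebraic and extend to $\mathbb K$ with the same first-order properties, including (2.1). We use $C^1$ cell decomposition, dimension, and the mean value theorem for semi-algebraic sets and functions over $\mathbb K$ (van den Dries 1998).

*Definable* means first-order definable using $v$ and $\mathrm{ac}$, with variables in $\mathbb K$, in the ordered group $\mathbb R$ of exponents, and in the field of coefficients. Constants, also in semi-algebraic sets, are taken from $\mathbb R(\xi)$.

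The quantifier elimination of Pas (1989), for Henselian fields of residue characteristic zero, applies to $\mathbb K$. It states that each formula is equivalent to a Boolean combination of three kinds of conditions on finitely many polynomials $f_i$ in its field variables: equations $f_i=0$, ring formulas in the $\mathrm{ac}(f_i)$, and ordered-group formulas in the $v(f_i)$ and the exponent variables.

Write $I(y,s)=\{y':v(y'-y)\ge s\}$ for a ball in $\mathbb K$. We need two consequences.

**(F1)** A definable set of exponents is a finite union of points and intervals whose finite endpoints are rational.

**(F2)** Let $P(y,z,w)$ be a definable condition on $y\in\mathbb K$, a tuple $z$ from $\mathbb K$ and a tuple $w$ of exponents. There are finite sets $Z(z)\subset\mathbb K$, semi-algebraic in $z$, such that for all $z,w$ the truth of $P(\cdot,z,w)$ is constant on each ball disjoint from $Z(z)$.

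(F1) follows from quantifier elimination in divisible ordered groups. For (F2), let $Z(z)$ consist of the real parts of the roots $\zeta\in\mathbb K(\sqrt{-1})$ of the nonzero polynomials $f_i(\cdot,z)$. If $I(y,s)$ misses $Z(z)$, then $v(y-\zeta)<s$. Hence $(y'-\zeta)/(y-\zeta)-1$ is infinitesimal for all $y'\in I(y,s)$, so $v(f_i)$ and $\mathrm{ac}(f_i)$ are constant on the ball.

### A.3 Quotas

A *box of type* $t\in[0,\infty)^d$ is a set
$$Q(\theta,t)=\{\theta'\in\mathbb K^N:\ v(\|\theta'_k-\theta_k\|^2)\ge t_k\ \text{ for all }k\}.$$
It is the product of the balls $I(\theta_i,s_i)$ over the $N$ scalar coordinates, where $s_i=t_k/2$ if coordinate $i$ belongs to arm $k$. Boxes of one type are equal or disjoint. We consider only sub-boxes of the *root* $Q(0,0)$, which contains $\Theta$.

Fix $\tau>0$. One should think of $\xi$ as the target regret and of $\xi^{-\tau}$ as the budget. Put
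$$G(Q)=\{\lambda\in\Delta_d(\mathbb K):L_\theta(\lambda)\le\xi\text{ for all }\theta\in\Theta\cap Q\},\qquad \mathrm{Cap}_k(Q)=\sup_{\lambda\in G(Q)}(\tau-v(\lambda_k))_+,$$
with $\mathrm{Cap}_k(Q)=-1$ if $G(Q)$ is empty. The vector $\mathrm{Cap}(Q)$ is definable, and it can only increase when $Q$ shrinks.

Let $Y:Q\to[0,\tau]^d$ be any function. A sub-box $Q'$ of type $t$ is *blocked* for $Y$ if $t\ge\inf_{Q'}Y$. We call $Y$ a *quota* if $Y\le\mathrm{Cap}(Q')$ on every blocked sub-box $Q'$. Informally, a quota limits the sampling of each arm, and the learner can commit whenever no arm may be sampled further.

**Lemma A.3 (Quotas and SCC).** *If the root has a quota for $\tau$, then $\mathrm{SCC}_r(\xi^\tau)\le\xi$ for all $r$. Conversely, these inequalities imply that the root has a quota for every $\tau'>\tau$.*

Quotas restrict to quotas on sub-boxes. A pointwise supremum of quotas is a quota, because a box blocked for the supremum is blocked for each of them. So if $Q$ has a quota, it has a largest one, $U_Q$. Otherwise we set $U_Q=0$.

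**Lemma A.4 (Gluing).**

1. *For any $Y:Q\to[0,\tau]^d$, the maximal blocked boxes partition $Q$, and every blocked box lies in one of them. If each of them carries a quota that is at least $Y$, these quotas together form a quota on $Q$.*
2. *If $Q$ has a quota, then $U_Q$ is constant on each box blocked for $U_Q$, with value at most the type of that box.*

Let $Q$ have type $t^Q$, and let $\Sigma\subseteq Q$ be nonempty. Define
$$\bar U(\theta)=\inf\{U_{Q'}(\theta):\ \theta\in Q'\subseteq Q,\ Q'\cap\Sigma=\emptyset\},\tag{A.1}$$
where the empty infimum is $\tau\mathbf 1$. For $u\in[0,\tau]^d$, let $Y_u$ equal $u$ on $\bigcup_{\theta\in\Sigma}Q(\theta,t^Q\vee u)$ and equal $\bar U$ elsewhere.

**Lemma A.5 (One unknown vector).** *Suppose that $Q$ has a quota and that, for each $t\ge t^Q$, the vectors*
$$\mathrm{Cap}(Q(\theta,t))\quad\text{and}\quad\inf_{Q(\theta,t)}\bar U\tag{A.2}$$
*do not depend on $\theta\in\Sigma$. Then $U_Q=Y_u$ for some $u$.*

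### A.4 Sheets

**Lemma A.6 (Sheet decomposition).** *Let $V\subseteq\mathbb K^N$ be nonempty and semi-algebraic. There are finitely many sets $\Sigma_1(t),\dots,\Sigma_M(t)\subseteq V$, definable uniformly in $t$, with the following property. For each definable condition $P(\theta,w)$, with $w$ a tuple of exponents, there is a semi-algebraic $V'\subset\mathbb K^N$ with $\dim V'<\dim V$ such that every box $Q$ of type $t$ disjoint from $V'$ satisfies:*

1. *the sets $\Sigma_a(t)$ cover $Q\cap V$;*
2. *for all $a$ and $w$, the truth of $P(\cdot,w)$ is constant on $Q\cap\Sigma_a(t)$.*

The sheets are chosen before $P$. The set $V'$ need not lie in $V$.

### A.5 Putting everything together: proof of Theorem 3.2

**Step 1: the largest quota is definable.** Call a family of boxes *solved* if one definable function of $(\theta,t,\tau)$ equals $U_{Q(\theta,t)}(\theta)$ whenever $Q(\theta,t)$ is in the family.

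Suppose the boxes disjoint from a nonempty semi-algebraic set $V$ are solved. We show that the same holds for a set of smaller dimension. The hypothesis is vacuous for $V=\mathbb K^N$, so after at most $N+1$ repetitions all boxes are solved.

Take the sheets of $V$. We construct sets $V_0\subseteq\dots\subseteq V_M$ of dimension less than $\dim V$ such that the following families $\mathcal F_a$ are solved. A box $Q$ belongs to $\mathcal F_a$ if some box $Q^0\supseteq Q$, of type $t^0$, satisfies
$$Q^0\cap V_a=\emptyset\qquad\text{and}\qquad Q\cap\Sigma_{a'}(t^0)=\emptyset\ \text{ for all }a'>a.$$
Let $V_0$ be given by Lemma A.6 for a trivial condition. The boxes in $\mathcal F_0$ miss $V$, so $\mathcal F_0$ is solved.

Suppose $\tilde U$ solves $\mathcal F_{a-1}$. For $Q=Q(\theta,t^Q)$ and $\Sigma=Q\cap\Sigma_a(t^0)$, define (A.1) with $\tilde U$ in place of $U_{Q'}$. The vectors (A.2) are then definable functions of $\theta$ and $(t,t^Q,t^0,\tau)$. Apply Lemma A.6 to their graph, and put $V_a=V_{a-1}\cup V'$.

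Now let $Q\in\mathcal F_a$, with witness $Q^0$. Its sub-boxes that miss $\Sigma$ belong to $\mathcal F_{a-1}$, so the substitution of $\tilde U$ was exact. If $\Sigma$ is empty, $\tilde U$ gives $U_Q$. Otherwise, the vectors (A.2) are constant on $\Sigma$. By Lemma A.5, $U_Q$ is then the supremum of those $Y_u$ that are quotas, or zero if there are none. Being a quota is a first-order condition on $u$, and every witness gives the same result. Hence $\mathcal F_a$ is solved.

Finally, $\mathcal F_M$ contains every box disjoint from $V_M$, by taking $Q^0=Q$.

**Step 2: rationality.** The root has a quota exactly when $U_{Q(0,0)}$ is one. By Step 1, the set $\mathcal T$ of $\tau>0$ for which this happens is definable.

Being semi-algebraic, $\mathrm{SCC}_r(\rho)$ either vanishes near zero or is asymptotic to a constant times a rational power of $\rho$. The limits defining $\alpha_r$ therefore exist, and by Corollary 2.1 so does the limit defining $\alpha$. Transferring these power bounds to $\mathbb K$ gives $v(\mathrm{SCC}_r(\xi^\tau))=\tau\alpha_r$.

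Suppose $0<\alpha<\infty$. Since $\alpha_r\downarrow\alpha$, Lemma A.3 yields
$$(1/\alpha,\infty)\subseteq\mathcal T\subseteq[1/\alpha,\infty).$$
By (F1), $\alpha$ is rational.

**Step 3: every positive rational occurs.** For rational $a>0$, take two unit-variance Gaussian arms, $\Theta=[\frac13,\frac23]\times\{0\}$ and $L_\theta(\lambda)=|\lambda_1-\theta_1|^{2a}$. At level one, continuing is free if $x_1\le1/3$, and otherwise committing costs at most $(3\rho)^a$. For small $\rho$, the choice $x=(2,2)$ and $\theta_1=1/2$ gives $\mathrm{SCC}_1(\rho)\ge(\rho/2)^a$. Lemma 3.1 and Theorem 3.1 give $\alpha=a$. ∎

## Appendix B. Proof of Technical Lemmas

***Proof of Lemma A.1.*** For $j=0$, the event $\bar\lambda_k\ge m$ forces $L_\theta(\bar\lambda)>\epsilon$, and Markov's inequality applies.

Suppose $S_{j+1}(\theta,k,m)>\epsilon$. Choose $x$ for which both costs in (2.1) exceed $\epsilon$, and let $B=B_\rho(\theta,x)$. Draw the samples of all arms in advance. Let the *table* consist of the policy's random seed and the first $\lfloor Tx_l\rfloor$ samples of each arm $l$. For $\theta'\in B$, the laws of the table under $\theta$ and $\theta'$ have squared Hellinger distance at most $d\kappa T\rho=c^2$. Their total variation distance is therefore at most $c$.

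Let $E_l$ be the event that the first request outside the table is for arm $l$, and $E_0$ the event that there is no such request. These events are determined by the table, and so is $\bar\lambda$ on $E_0$.

For each $l$, choose $\theta^l\in B$ with $S_j(\theta^l,l,x_l)>\epsilon$. On $E_l$ we have $\bar\lambda_l\ge x_l$. By induction,
$$\mathbb P_\theta(E_l)\le\mathbb P_{\theta^l}(\bar\lambda_l\ge x_l)+c\le(2d+1)^j(R/\epsilon+c).$$

The compact convex sets $\{\lambda\in\Delta_d:\lambda_k\ge m,\ L_{\theta'}(\lambda)\le\epsilon\}$, for $\theta'\in B$, have empty intersection. They lie in dimension $d-1$, so by Helly's theorem at most $d$ of them already have empty intersection. On $E_0\cap\{\bar\lambda_k\ge m\}$, one of the corresponding losses exceeds $\epsilon$. A change of measure and Markov's inequality give
$$\mathbb P_\theta(E_0,\ \bar\lambda_k\ge m)\le d(R/\epsilon+c).$$
Adding these bounds and $c$ proves the inequality. We used at most $d+d(2d+1)^j\le(2d+1)^{j+1}$ parameters, and none depends on the policy. ∎

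***Proof of Lemma A.2.*** Since $\epsilon\le1$ and $S_j=\infty$ at shares above one, we always have $m\le\mathbf 1$. The budget is therefore respected. After $i\ge1$ increases, $m_l=\Lambda^i/T$. As $\Lambda^q>T$, each arm is increased at most $q-1$ times, so the rule stops with $j\ge d$.

The following invariant holds throughout:
$$S_j(\theta,k,m_k)\le\epsilon\qquad\text{for all }\theta\in\mathcal C,\ k\in[d].\tag{B.1}$$
It holds initially by the definition of $\epsilon$. Step 2 preserves it, because $\mathcal C$ shrinks and $S_{j-1}\le S_j$.

By a union bound, with probability at least $1-\delta$ the true parameter always lies in $\mathcal C$. Work on this event. For $\theta,\theta'\in\mathcal C$, the triangle inequality and $\mathrm{dist}\le1\le b$ give
$$(n_k+1)\,\mathrm{dist}(\theta_k,\theta'_k)^2\le5b.$$
Also $x_k\le\Lambda d(n_k+1)/T$. Hence $\mathcal C\subseteq B_\rho(\theta,x)$.

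When step 2 fails, the cost of continuing at $(\theta,x)$ therefore exceeds $\epsilon$. By (B.1) and (2.1), $A(\mathcal C;k,m_k)\le\epsilon$ for every $k$. Average $d$ allocations attaining these minima. The average has loss at most $\epsilon$ on $\mathcal C$ by quasi-convexity, and it is at least $m/d\ge n/T$. It is thus feasible in step 3. ∎

***Proof of Theorem 3.1.*** The lower bound is Theorem 2.1 with $r=1$. For the upper bound, run the allocation rule with
$$\Lambda=2,\qquad n_k=\lfloor Tm_k/(dK)\rfloor,\qquad\rho=10Kdb/T,\qquad\epsilon=\mathrm{SCC}_1(\rho),$$
and use $S_0$ in every test. The rule stops, because the shares double and stay at most one.

As in the previous proof, $S_0(\theta,k,m_k)\le\epsilon$ and $\mathcal C\subseteq B_\rho(\theta,x)$ for $\theta\in\mathcal C$. When step 2 fails, the definition of $\mathrm{SCC}_1$ gives $A(\mathcal C)\le\epsilon$. Repairability gives $A(\mathcal C;k,m_k/K)\le K\epsilon$ for all $k$, and averaging finishes the proof. ∎

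***Proof of Lemma 3.1.*** Let $\epsilon$ be the maximum in Definition 3.1, and let $g$ attain $A(B)$.

*Two arms.* If $g_k\ge m$, use $g$. Otherwise, for $\theta\in B$, the interval $\{L_\theta\le\epsilon\}$ contains $g$ and a point with $\lambda_k\ge m$. So all these intervals contain the point with $\lambda_k=m$.

*Linear losses.* Here $mL_\theta(e_k)\le S_0(\theta,k,m)$. Hence $(1-m)g+me_k$ has loss at most $2\epsilon$ on $B$.

*Norms.* We may assume $\epsilon<1/4$. Fix $\sigma\in B$, and take $h$ with $h_k\ge m$ and $L_\sigma(h)\le\epsilon$. Let $\mu_l=2g_lh_l/(g_l+h_l)$, with $0/0=0$, and $F^\star=\min_{\Delta_d}F_\sigma$. By homogeneity and the triangle inequality,
$$F^\star/\|\mu\|_1\le F_\sigma(\mu)\le\tfrac12\big(F_\sigma(g)+F_\sigma(h)\big)\le(1+\epsilon)F^\star.$$
Therefore
$$\epsilon\ge1-\|\mu\|_1=\sum_l\frac{(h_l-g_l)^2}{2(h_l+g_l)}\ge\frac{h_k-3g_k}{2}.$$
The allocation $g'=(1-\epsilon)g+\epsilon e_k$ thus has $g'_k\ge(3g_k+2\epsilon)/4\ge m/4$. By monotonicity of the norm, its loss on $B$ is at most $(1+\epsilon)/(1-\epsilon)-1\le4\epsilon$. ∎

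***Proof of Proposition 2.1.*** *Step 1: lower bound.* Let $\rho\le1/128$, $m_0=\sqrt{\rho/8}$ and $\Lambda>1$. If $\lambda_1\ge m$, then one of the parameters $(\pm u,0,0)$ has loss at least $u^2m/2$. For $m\ge m_0$, take $x=(\Lambda m,2,2)$ and $u^2=\rho/(\Lambda m)\le1/4$. This gives
$$S_{j+1}(0,1,m)\ge\min\{\rho/(2\Lambda),\ S_j(0,1,\Lambda m)\}.$$
Hence $S_j(0,1,m_0)\ge\rho/(2\Lambda)$ whenever $\Lambda^jm_0>1$.

Next take $x=(m_0,2,2)$. The set $B_\rho(0,x)$ contains $(0,0,2m_0)$ and $(\pm\sqrt{\rho/m_0},0,0)$. Its ambiguity cost is at least $\min\{m_0,\rho/2\}=\rho/2$, according to whether $\lambda_1<m_0$ or not. With $\Lambda=2m_0^{-1/j}$, we obtain $\mathrm{SCC}_{j+1}(\rho)\ge\rho\,m_0^{1/j}/4$. Since $j$ is arbitrary, Theorem 2.1 gives $\mathcal V_T\ge T^{-1-o(1)}$.

*Step 2: upper bounds.* Let $\ell=C\log T/T$ for a large constant $C$. Take $T$ large and $y\in[\sqrt\ell,1/4]$. Draw $\lfloor T/4\rfloor$ samples of arm 3 and $\lfloor yT\rfloor$ samples of arm 1. With probability at least $1-T^{-2}$, the sample means satisfy
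$$|\hat\theta_3-\theta_3|\le\sqrt\ell/2,\qquad y(\hat\theta_1-\theta_1)^2\le\ell.$$
If $\hat\theta_3>\sqrt\ell/2$, then $\theta_1=0$, and the output $(3/4,0,1/4)$ has zero loss. Otherwise $\theta_3\le y$. In that case output $(y,y,1-2y)$ if $\hat\theta_1>0$, and $(y,0,1-y)$ if not. A loss occurs only if the sign is wrong, so it is at most $y\theta_1^2\,\mathbf 1\{y\theta_1^2\le\ell\}$. In particular $\mathcal V_T\le\ell+T^{-2}$.

Given $M$ parameters, let $\gamma=(4\sqrt\ell)^{1/M}$ and $y_i=\gamma^i/4$ for $0\le i\le M$. Each parameter has $y_i\theta_1^2\in(\gamma\ell,\ell]$ for at most one $i$. Some $y_i$ therefore has regret at most $\gamma\ell+T^{-2}$ on all $M$ parameters. With the count in Lemma A.1, this gives $\alpha_r\ge1+1/(2\cdot7^r)$. ∎

***Proof of Lemma A.3.*** Throughout, $\rho=\xi^\tau$.

*Step 1: from a quota to SCC.* Let $Y$ be a quota on the root. Call $(k,m)$ *allowed* at $\theta\in\Theta$ if $m=0$ or $(\tau-v(m))_+<Y_k(\theta)$. In that case, every blocked box $Q\ni\theta$ has some $\lambda\in G(Q)$ with $\lambda_k\ge m$, because $\mathrm{Cap}_k(Q)\ge Y_k(\theta)\ge0$.

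We show by induction that $S_j(\theta,k,m)\le\xi$ for all allowed pairs. For $j=0$, use the box of type $\tau\mathbf 1$, which is always blocked. For the induction step, given $x$, put $t_l=(\tau-v(x_l))_+$. Then $B_\rho(\theta,x)\subseteq Q(\theta,t)$. If this box is blocked, committing costs at most $\xi$. If it is not, some $l$ has $t_l<Y_l$ throughout the box. Then $(l,x_l)$ is allowed on $B_\rho(\theta,x)$, so continuing costs at most $\xi$. Taking $m=0$ proves the first claim.

*Step 2: from SCC to a quota.* Write $\tau'=\tau+2\eta$, and fix $r>d\tau'/\eta$. We grow a tree of boxes from the root. For a node $Q$ of type $t$ at depth $i$, put
$$x_k=\xi^{\tau'-t_k-\eta},\qquad m_k=\xi^{\tau'-t_k}\ \text{ if }t_k>0,\qquad m_k=0\ \text{ if }t_k=0.$$
Suppose $\Theta\cap Q$ is nonempty and some $l$ has $S_{r-i-1}(\cdot,l,x_l)\le\xi$ on it. Then split $Q$ into its sub-boxes of type $t+\eta e_l$. Otherwise $Q$ is a leaf. A split requires $x_l\le1$, so all types are at most $\tau'\mathbf 1$ and all depths are less than $r$.

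As in (B.1), every node satisfies $S_{r-i}(\cdot,k,m_k)\le\xi$ on $\Theta\cap Q$. For $\theta\in\Theta\cap Q$ we have $\Theta\cap Q\subseteq B_\rho(\theta,x)$, since $v(x_k)+t_k>\tau$. At a leaf, (2.1) therefore gives, for each $k$, some $\lambda\in G(Q)$ with $\lambda_k\ge m_k$. This is also true if $\Theta\cap Q$ is empty. Thus $\mathrm{Cap}(Q)\ge t$ at every leaf, where $\mathrm{Cap}$ is computed with $\tau'$.

Let $Y(\theta)$ be the type of the leaf containing $\theta$. Suppose a box $Q'$ of type $t'$ lies in no leaf. The deepest node containing it has some type $t$ and is split along some $l$. Then $t'_l<t_l+\eta\le\inf_{Q'}Y_l$, so $Q'$ is not blocked. Every blocked box therefore lies in a leaf, and $Y$ is a quota. ∎

***Proof of Lemma A.4.*** Let $Q$ have type $t^Q$, and fix $\theta\in Q$. The map $t\mapsto\inf_{Q(\theta,t)}Y$ is nondecreasing on $t\ge t^Q$. The types of the blocked boxes at $\theta$ are therefore closed under infima, and they include $t^Q\vee\tau\mathbf 1$. So there is a largest blocked box containing $\theta$. If two such boxes meet, both lie in the largest blocked box at a common point, so they are equal.

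The glued function is at least $Y$. A box blocked for it is thus blocked for $Y$ and lies in one piece, where the quota condition holds. This proves part 1.

On a maximal blocked box $Q'$ of $U_Q$, the constant $\mathrm{Cap}(Q')$ is at least $U_Q$, and it is a quota by monotonicity of $\mathrm{Cap}$. Gluing and the maximality of $U_Q$ give $U_Q=\mathrm{Cap}(Q')$ on $Q'$. Hence $U_Q$ is constant on every blocked box. The definition of blocking bounds that constant by the type. ∎

***Proof of Lemma A.5.*** Write $U=U_Q$, $u=\sup_\Sigma U$ and $t^\star=t^Q\vee u$. Denote the two vectors in (A.2) by $\mathrm{Cap}(t)$ and $W(t)$. Restrictions of $U$ are quotas, so $U\le\bar U$.

Suppose $t\ge t^Q$ and $t\ge W(t)\wedge u$. For every $\theta\in\Sigma$ we have $\inf_{Q(\theta,t)}U\le W(t)\wedge u$, so $Q(\theta,t)$ is blocked for $U$. Lemma A.4 and the quota condition give $U(\theta)\le t\wedge\mathrm{Cap}(t)$. Taking the supremum over $\theta\in\Sigma$,
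$$u\le t\qquad\text{and}\qquad u\le\mathrm{Cap}(t).\tag{B.2}$$

This applies to $t^\star$. By Lemma A.4, $U=U(\theta)\le u$ on each box $Q(\theta,t^\star)$ with $\theta\in\Sigma$. Hence $U\le Y_u$.

These boxes are blocked for $Y_u$, and by (B.2) the constant $u$ is a quota on them. They are also maximal. Indeed, a box of type $t$ that meets $\Sigma$ and is blocked for $Y_u$ has $t\ge W(t)\wedge u$, so $t\ge t^\star$ by (B.2).

Every other maximal blocked box $Q'$ of $Y_u$ is disjoint from these boxes, and so from $\Sigma$. It carries the quota $U_{Q'}\ge\bar U=Y_u$. Gluing gives $U\ge Y_u$. ∎

***Proof of Lemma A.6.*** Let $j=\dim V$. If $j=0$, take the points of $V$ as sheets and $V'=\emptyset$. Assume $j\ge1$, and write $s_i$ for the scalar exponents of a box of type $t$, as in Section A.3.

*Step 1: the sheets.* A *chart* consists of a set $J\subseteq[N]$ with $|J|=j$, an open semi-algebraic $\Omega\subseteq\mathbb K^J$, and a semi-algebraic $C^1$ map $\varphi:\Omega\to V$ with $\varphi_i(y)=y_i$ for $i\in J$.

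Apply $C^1$ cell decomposition once for each $J$, with the coordinates in $J$ placed first. This gives finitely many charts and a set $V^{\rm bad}$ of dimension less than $j$ with the following property. At each $\theta\in V\setminus V^{\rm bad}$, the set $V$ is a $j$-dimensional $C^1$ manifold. Moreover, whenever its tangent space projects isomorphically onto $\mathbb K^J$, the point $\theta$ lies in the image of a chart with that $J$.

Each chart defines a sheet
$$\Sigma(t)=\{\varphi(y):\ y\in\Omega,\ \ v(\partial_l\varphi_i(y))\ge s_i-s_l\ \text{ for all }l\in J,\ i\notin J\}.$$
To see that the sheets cover $V\setminus V^{\rm bad}$, let $p_J$ be the $J$-minor of a basis of the tangent space at $\theta$. Choose $J$ minimizing $v(p_J)-\sum_{i\in J}s_i$. By Cramer's rule, $\partial_l\varphi_i=\pm p_{J\cup\{i\}\setminus\{l\}}/p_J$, and minimality gives the required inequalities.

*Step 2: a one-variable statement.* Let $f$ be a semi-algebraic $C^1$ function on an open subset of $\mathbb K$, and let $Z$ be finite. We construct a finite set $Z_f$ such that, for all $y$ in the domain and all exponents $s,s'$,
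$$v(f'(y))\ge s'-s\ \text{ and }\ I(y,s)\cap Z\ne\emptyset\quad\Longrightarrow\quad I(f(y),s')\cap Z_f\ne\emptyset.\tag{B.3}$$
Cut the domain at finitely many points, including its points in $Z$, into open intervals on which $f$ is constant or $f'$ never vanishes. Put into $Z_f$ the values of $f$ at the cut points and on the constant pieces. For each other piece, with inverse function $g$, add the finite endpoints of its image. Also add the set given by (F2) for the condition $v(g')\ge w$.

Suppose (B.3) fails, and take $\zeta\in I(y,s)\cap Z$. Then $f(y)\notin Z_f$, so $y$ lies in a piece with an inverse $g$. Since $Z_f$ is finite, it also misses $I(f(y),s'')$ for some $s''<s'$. This ball is convex and contains no endpoint of the image of the piece, so it lies in that image. On it, $v(g')=-v(f'(y))\le s-s'$.

By the mean value theorem, the two differences $g(f(y)\pm\xi^{s''})-y$ have opposite signs and valuation at most $s''+s-s'<s$. So $\zeta$ lies between two points of the piece. This is impossible, since the piece is an interval that avoids $Z$.

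If $f$ and $Z$ vary in semi-algebraic families, so does $Z_f$, by cell decomposition and (F2).

*Step 3: the exceptional set.* Fix a chart and $l\in J$, and write $y=(y_l,z)$. By (F2), there are finite sets $Z(z)$ such that the conditions
$$y\in\Omega,\qquad v(\partial_{l'}\varphi_i(y))\ge w',\qquad P(\varphi(y),w)\tag{B.4}$$
are constant as $y_l$ ranges over any ball disjoint from $Z(z)$, for all $l',i,w',w$. We regard the last two conditions as false outside $\Omega$.

For $i\notin J$, let $Z_i(z)$ be given by Step 2 for $\varphi_i(\cdot,z)$ and $Z(z)$. The set
$$\{\theta:\ \theta_l\in Z(z)\text{ and }\theta_i\in Z_i(z)\text{ for all }i\notin J,\ \text{ where }z=\theta_{J\setminus\{l\}}\}$$
is semi-algebraic with finite fibers over $z$, so its dimension is less than $j$. Let $V'$ be the union of $V^{\rm bad}$ and these sets, over all charts and all $l$. Part 1 now follows from Step 1.

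*Step 4: constancy.* Let $Q$ miss $V'$, and let $\varphi(y)\in Q\cap\Sigma(t)$. Fix $l\in J$. If $I(y_l,s_l)$ met $Z(z)$, then by (B.3) each ball $I(\varphi_i(y),s_i)$ with $i\notin J$ would meet $Z_i(z)$. The box $Q$ would then contain a point of $V'$.

Hence the conditions (B.4) do not change when $y_l$ moves within $I(y_l,s_l)$. By the mean value theorem, such a move changes each $\varphi_i$ by an amount of valuation at least $s_i$. The new point therefore lies in $Q\cap\Sigma(t)$ and satisfies the same conditions $P(\cdot,w)$.

Changing the coordinates in $J$ one at a time reaches every point of the projection of $Q$ onto $\mathbb K^J$. Every point of $Q\cap\Sigma(t)$ is the image under $\varphi$ of such a point, which proves part 2. ∎
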